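# A Short Proof of the Ergodic Theorem for the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In the linear free-responding model of Norman (1964, 1966), an organism is described by the distribution of its next interresponse time (IRT). After each response a fraction of this distribution is replaced: $\theta_1$ if the response was reinforced, and $\theta_0$ if it was not. The steady-state theory of the model rests on Theorem 3 of Norman (1964). As corrected in the errata, that theorem assumes that $\theta_0>0$ and that the "operant level" and "full-throttle" distributions overlap. It asserts that all cross moments of the IRT distribution converge, uniformly, to limits independent of the initial distribution. It also gives an explicit error bound of order $e^{-c\sqrt n}$.

Norman's proof verifies three hypotheses of a theorem on chains of infinite order, adapted from Ionescu Tulcea (1959) and quoted without proof. Three other methods are available for processes of this kind, and each can give a geometric rate.

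The first starts from the inequality of Doeblin and Fortet (1937), deduces quasi-compactness of the transition operator, and then examines its eigenvalues of modulus one (Norman, 1968, 1972; Ladjimi and Peigné, 2017). The second couples two entire trajectories and estimates the time lost in unsuccessful attempts to keep them together (Bressaud, Fernández, and Galves, 1999; Kapica and Ślęczka, 2011). The third, which is closest to the present paper, modifies the metric. It combines one estimate for nearby states with another for distant states to obtain contraction over a block of steps (Hairer and Mattingly, 2008; Stadlbauer, 2013; Kloeckner, Lopes, and Stadlbauer, 2015). Concave changes of metric that give contraction in a single step are developed by Eberle and Majka (2019).

The proof below rests on one calculation. If $w$ is the mass that two IRT distributions have in common, then a single response contracts the distance $1-w^{1/\theta_0}$ on the average. No spectral theory, coupling times, or separation of nearby from distant states is needed, and no ergodic theorem is quoted. Under Norman's hypotheses we obtain all of his conclusions, with an explicit geometric bound that implies his error bound.

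Neither geometric convergence nor the idea of changing the metric is new. The removal of the common part of two distributions goes back to Doeblin (1938), and the argument by nested ranges to Markov. Norman himself remarked that the IRT distributions form a Markov process, though his proof does not use this. What I have not seen elsewhere is the family of distances $1-w^a$ and the calculation in the lemma of Chapter II.

The proof is complete at the end of that chapter. Chapter III recovers Norman's equation and series for the asymptotic IRT distribution. The Appendix proves the convergence that he conjectured for $\theta_0=0$, when the initial and full-throttle distributions both give reinforcement positive probability.

## CHAPTER I

### The Model and Its Transition Operator

A *state* is a probability measure $\mu$ on $[0,\infty)$. We identify distribution functions with measures and write $\mu(g)=\int g\,d\mu$. An *outcome* is a pair $z=(k,t)$, where $t$ is an IRT and $k$ is 1 or 0 according as the response is reinforced or not. The schedule is a Borel function $u$ with values in $[0,1]$. In state $\mu$ the outcome has distribution

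$$P_\mu(\{1\}\times dt)=u(t)\,\mu(dt),\qquad P_\mu(\{0\}\times dt)=(1-u(t))\,\mu(dt).$$

We use the same notation for any finite measure $\mu$. Thus $P_\mu$ is linear in $\mu$ and has the same total mass as $\mu$.

The outcome $z=(k,t)$ changes the state to

$$T_z\mu=(1-\theta_k)\mu+\theta_kK_k(\cdot,t),\tag{1}$$

where

$$K_0(\cdot,t)=F_0,\qquad K_1(\cdot,t)=(1-\alpha)F_1+\alpha L(\cdot,t).$$

Here $F_0$ and $F_1$ are the operant level and full-throttle distributions, $L$ is a probability kernel, and $\theta_0,\theta_1,\alpha$ lie in $[0,1)$. Norman also assumes that $\theta_0<\theta_1$ and imposes regularity conditions on $F_0$, $F_1$, $L$, and $u$. The lemma and Theorem 1 do not need these further assumptions.

Let $\mu_1=I_1$ be the initial state, and let $\mu_{n+1}=I_{n+1}(\cdot\,|s_n)$ be the state after the history $s_n$ of the first $n$ outcomes. For a bounded measurable function $f$ of the state,¹ put

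$$Uf(\mu)=\int f(T_z\mu)\,P_\mu(dz).$$

Successive conditioning gives $E[f(\mu_{n+1})]=U^nf(I_1)$.

Finally, let $\mu\wedge\mu'$ be the largest measure lying below both $\mu$ and $\mu'$. Its density with respect to $\mu+\mu'$ is the smaller of their two densities. Its total mass $w(\mu,\mu')$ will be called the *overlap* of the two states. We set

$$\theta=\min(\theta_0,\theta_1),\qquad \lambda=\theta(1-\alpha)\,w(F_0,F_1).$$

When densities exist, $w(F_0,F_1)=\int\min(F_0',F_1')\,dy$. The hypotheses of Norman's corrected theorem therefore say that $\lambda>0$.

## CHAPTER II

### Ergodicity

Suppose that $\lambda>0$, and let $\mu,\mu'$ be states with overlap $w$. If both undergo the same outcome $z=(k,t)$, the new states both dominate $(1-\theta_k)(\mu\wedge\mu')+\theta_kK_k(\cdot,t)$. By the inequality of the arithmetic and geometric means,

$$w(T_z\mu,T_z\mu')\ \ge\ (1-\theta_k)w+\theta_k\ \ge\ w^{1-\theta_k}\ \ge\ w^{1-\theta}.\tag{2}$$

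Whatever the outcomes $z$ and $z'$, the new states both dominate $\theta(1-\alpha)(F_0\wedge F_1)$, so

$$w(T_z\mu,T_{z'}\mu')\ \ge\ \lambda.\tag{3}$$

We shall also use Bernoulli's inequality,

$$1-x^b\le b(1-x)\qquad(0\le x\le1,\ b\ge1).\tag{4}$$

**Lemma.** *Let $a>0$ and $b=1+(1-\theta)a$. If*

$$|f(\mu)-f(\mu')|\le C\,\bigl(1-w(\mu,\mu')^a\bigr)$$

*for all states $\mu,\mu'$, then for all states $\mu,\mu'$*

$$|Uf(\mu)-Uf(\mu')|\le C\Bigl(1-\frac{\lambda^a}{b}\Bigr)\bigl(1-w(\mu,\mu')^b\bigr).$$

**Proof.** Let $\sigma=\mu\wedge\mu'$, of mass $w$. Then

$$
\begin{aligned}
Uf(\mu)-Uf(\mu')={}&\int\bigl[f(T_z\mu)-f(T_z\mu')\bigr]\,P_\sigma(dz)\\
&+\Bigl[\int f(T_z\mu)\,P_{\mu-\sigma}(dz)-\int f(T_{z'}\mu')\,P_{\mu'-\sigma}(dz')\Bigr].
\end{aligned}
$$

In the first line the measure has mass $w$, and by (2) the integrand is at most $C(1-w^{(1-\theta)a})$ in absolute value. In the second line both measures have mass $1-w$, and by (3) every value of one integrand is within $C(1-\lambda^a)$ of every value of the other. Hence

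$$
\begin{aligned}
|Uf(\mu)-Uf(\mu')|&\le C\bigl[w(1-w^{(1-\theta)a})+(1-w)(1-\lambda^a)\bigr]\\
&=C\bigl[1-w^b-\lambda^a(1-w)\bigr].
\end{aligned}
$$

By (4), $1-w\ge(1-w^b)/b$. Q.E.D.

The map $a\mapsto b$ has the fixed point $1/\theta$. At that exponent each application of $U$ simply multiplies $C$ by

$$\rho=1-\theta\lambda^{1/\theta}<1.$$

**Theorem 1.** *Suppose that $\lambda>0$. Let $f(\mu)=\mu(g_1)\cdots\mu(g_N)$, where $N\ge 1$ and the $g_i$ are Borel functions with values in $[0,1]$. Then*

$$f_\infty=\lim_{n\to\infty}E[f(\mu_{n+1})]$$

*exists and is the same for all $I_1$. The error $\Delta_n=\sup_{I_1}|E[f(\mu_{n+1})]-f_\infty|$ satisfies*

$$\Delta_n\le\bigl(1+\theta N(1-\theta)^\ell\bigr)\,\rho^{\,n-\ell}\qquad(\ell=0,1,\dots,n).\tag{5}$$

*In particular $\Delta_n\le(1+\theta N)\rho^n$, so for each $N$ the convergence is uniform in the $g_i$ and in $I_1$.*

**Proof.** Keep the notation $\sigma$ and $w$. The number $f(\mu)$ is the integral of $g_1(t_1)\cdots g_N(t_N)$ against the product measure $\mu^{\otimes N}$. Both $\mu^{\otimes N}$ and $\mu'^{\otimes N}$ dominate $\sigma^{\otimes N}$, which has mass $w^N$. Therefore

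$$|f(\mu)-f(\mu')|\le1-w^N.$$

Apply the lemma $\ell$ times, discarding the factors less than one. The exponent $N$ becomes

$$\sum_{i=0}^{\ell-1}(1-\theta)^i+N(1-\theta)^\ell\ \le\ \frac C\theta,\qquad\text{where } C=1+\theta N(1-\theta)^\ell.$$

Thus, by (4),

$$|U^\ell f(\mu)-U^\ell f(\mu')|\le1-w^{C/\theta}\le C(1-w^{1/\theta}).$$

Another $n-\ell$ applications, with $a=b=1/\theta$, give

$$|U^nf(\mu)-U^nf(\mu')|\le C\rho^{\,n-\ell}.$$

Since $U$ takes averages, the intervals $[\inf U^nf,\ \sup U^nf]$ are nested. We have just bounded their lengths by the right side of (5), which for $\ell=0$ tends to zero. They therefore have exactly one common point $f_\infty$, and (5) follows. Q.E.D.

To obtain Norman's cross moments, take $N=\nu_1+\dots+\nu_m$ and let $\nu_j$ of the $g_i$ be the indicator of the half-line to the left of $x_j$. Then

$$E[f(\mu_{n+1})]=E\Bigl[\prod_{j=1}^mI_{n+1}^{\nu_j}(x_j|s_n)\Bigr].$$

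So these moments converge, uniformly in the $x_j$ and in $I_1$, to limits independent of $I_1$. It remains to check that (5) implies his numerical estimate.²

**Corollary.** *If $\lambda>0$ and $\theta_0\le\theta_1$, then for $n\ge1$*

$$\Delta_{n+1}\le\Delta_n\le\frac{2(4+N)(\theta_0+\theta_1)}{(1-h_0)\,\theta_0^2}\,(1-\theta_0)^{\sqrt n-1}+2h_0^{\sqrt n-1},\tag{6}$$

*where*

$$h_0=1-\tfrac14\lambda^{r_0+1},\qquad r_0=\ln\Bigl[\frac{\theta_0^2}{16(\theta_0+\theta_1)}\Bigr]\Big/\ln(1-\theta_0).$$

**Proof.** The first inequality holds because $U$ takes averages. For the second, note that $\theta=\theta_0$ and take $\ell=\lfloor\sqrt n\rfloor$ in (5). Both $\ell$ and $n-\ell$ are at least $\sqrt n-1$, so

$$\Delta_n\le N(1-\theta)^{\sqrt n-1}+\rho^{\sqrt n-1}.$$

The first coefficient in (6) exceeds $N$, so we need only show that $\rho\le h_0$. Put $d=1/\theta-1$. Since $-\ln(1-\theta)\le1/d$, we have $r_0\ge d\ln16\ge2d$. Also $\lambda^d\le\theta^d\le2\theta$, because either $d\ge1$ or $2\theta>1$. Hence

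$$\lambda^{r_0+1}\le\lambda^d\lambda^{1/\theta}\le2\theta\lambda^{1/\theta},$$

which gives $\rho\le h_0$. Q.E.D.

## CHAPTER III

### The Limiting IRT Distribution

Theorem 1 allows arbitrary Borel $g_i$, so Norman's Theorems 4 and 5 follow by passing directly to the limit. Assume that $\lambda>0$. The limit $I(A)=\lim E[\mu_n(A)]$ is uniform over Borel sets $A$. Hence $I$ is a probability measure, and $E[\mu_n(g)]\to I(g)$ for every bounded Borel $g$. Put

$$p=I(u),\qquad\bar\theta=\theta_0(1-p)+\theta_1p,\qquad\beta=\alpha\theta_1/\bar\theta,$$

$$D(A)=(\theta_0-\theta_1)\lim_{n\to\infty}\operatorname{cov}[\mu_n(u),\mu_n(A)].$$

The last limit exists by Theorem 1. It is Norman's error term, before integration by parts. Finally, for finite signed measures $\xi$ define $W\xi=\int L(\cdot,s)u(s)\,\xi(ds)$, and let

$$G=\bigl[\theta_0(1-p)F_0+(1-\alpha)\theta_1pF_1+D\bigr]/\bar\theta.$$

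**Theorem 2.** *If $\lambda>0$, then $I=G+\beta WI$. If in addition $\beta\sup u<1$, then $I=\sum_{j\ge0}\beta^jW^jG$, with convergence in total variation.*

**Proof.** By (1),

$$
\begin{aligned}
E[\mu_{n+1}|s_{n-1}]-\mu_n={}&-\bigl[\theta_0+(\theta_1-\theta_0)\mu_n(u)\bigr]\mu_n+\theta_0(1-\mu_n(u))F_0\\
&+(1-\alpha)\theta_1\mu_n(u)F_1+\alpha\theta_1W\mu_n.
\end{aligned}
$$

Evaluate at a Borel set, take expectations, and let $n\to\infty$. The result is $0=-\bar\theta I+\bar\theta G+\alpha\theta_1WI$. This is the first assertion, and it shows that $G$ is a finite signed measure. The operator $W$ has norm at most $\sup u$ in total variation, so iteration gives the series. Q.E.D.

## APPENDIX

### The Case in Which Non-Reinforcement Has No Effect

In Section (ii) of his Chapter VI, Norman (1964) conjectures that the cross moments also converge when $\theta_0=0$, provided that $I_1(u)$ and $F_1(u)$ are positive. The same calculation proves this. Uniformity in $I_1$ is not asserted.

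**Theorem 3.** *Suppose that $\theta_0=0<\theta_1$ and $F_1(u)>0$, and let $f$ be as in Theorem 1. There is a constant $f_\infty$ such that $E[f(\mu_{n+1})]\to f_\infty$ for every $I_1$ with $I_1(u)>0$.*

**Proof.** Let $S$ be the set of states that dominate $\theta_1(1-\alpha)F_1$. Every $T_z$ maps $S$ into itself, and a reinforcement maps any state into $S$. Redefine

$$\lambda=\theta_1(1-\alpha)F_1(u),\qquad\theta=\theta_1\lambda,\qquad\rho=1-\theta\lambda^{1/\theta}.$$

For $\mu,\mu'\in S$, inequality (3) holds, and $w\ge\sigma(u)\ge\lambda$. The mean of $\theta_k$ under the probability measure $P_\sigma/w$ is $\theta_1\sigma(u)/w\ge\theta$. The function $x\mapsto w^{(1-x)a}$ is convex and non-decreasing, so Jensen's inequality gives

$$\int\bigl(1-w^{(1-\theta_k)a}\bigr)\,dP_\sigma\le w\bigl(1-w^{(1-\theta)a}\bigr).$$

Together with the first two inequalities in (2), this gives the same bound as before for the first integral in the proof of the lemma. Thus the lemma and (5) hold on $S$.

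Until the first reinforcement the state remains $I_1$, so $P(\mu_{j+1}\notin S)\le(1-I_1(u))^j$. Conditioning on $s_j$, we obtain

$$|E[f(\mu_{n+1})]-f_\infty|\le(1-I_1(u))^j+(1+\theta N)\rho^{\,n-j}\qquad(0\le j\le n).$$

Take $j=\lfloor n/2\rfloor$. Q.E.D.

## NOTES

¹ The states carry the $\sigma$-field generated by the maps $\mu\mapsto\mu(A)$. Then $(z,\mu)\mapsto T_z\mu$ is measurable and $P_\mu$ is a kernel, so $U$ preserves measurability.

² The displayed estimate in the statement of Norman's Theorem 3 and the displayed value of $\lambda$ in the errata are missing from the copy available to me. I have taken (6) from the concluding lines of his proof, where it bounds $\Delta_{n+1}$. The value of $\lambda$ is the one produced by the substitution that the errata prescribe.
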